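# Next-Token Prediction Forces a Low-Pass Filter: The Exact Low-Frequency Bias of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model reads a random walk on a graph of words, its representations line up with the smooth eigenvectors of the graph. Yang, Tanaka and Hu derived this bias from an assumed form of attention. They conjectured that it is universal for Markov data and asked how it arises from pre-training. We show that on large regular graphs whose walks seldom return quickly, the bias follows from the next-token loss alone, for every architecture. With $n$ tokens and $c\gg n$ words, every model with near-optimal loss passes the frequencies far below $n/c$ and blocks those far above. No layer of any model can align with the blocked frequencies. For subsampled walks on rings and periodic grids we find the filter exactly, at every ratio $n/c$. The mean prediction is a mixture of the powers $P^{1+2\Omega+2\Omega'}$ of the transition matrix, where $\Omega$ and $\Omega'$ are the electrical resistances of two explicit random trees. The logits are given by a layout of the words that minimizes Dirichlet energy, which proves a form of the energy-minimization hypothesis of Park et al.

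## 1 Introduction

Park et al. (2025) placed unrelated words on the nodes of a graph and gave a language model a random walk over them. The principal components of the model's word representations drew the graph. They called this in-context learning of representations, and proposed that the model implicitly minimizes a Dirichlet energy.

Yang, Tanaka and Hu (2025) explained the effect as a low-frequency bias. They assume that every attention map is a mixture of four prescribed patterns. In the limit of infinite context, each layer then averages over graph neighbours, and many layers leave only the smoothest eigenvectors. Their paper ends with two questions: whether the bias is universal for Markov data, and how it comes out of pre-training.

We approach both questions through the pre-training objective. The only thing we assume about a model is that its next-token loss is close to optimal. Two effects then determine what it does.

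1. **High frequencies are forgotten.** A word that has not appeared before says almost nothing about where the walk is. A model can locate itself only when a word repeats, and it loses whatever changes between repeats.
2. **Low frequencies must be learned.** The history of a slow mode takes few bits to describe, so knowing it can save the optimal predictor little loss. That history also says which old words can come next. The optimal predictor must therefore act as if it already knew the mode.

Our contributions are as follows.

1. We show that the two effects meet at frequency $n/c$ on every regular graph with few short returns. This proves a precise form of the universality conjecture (Section 4).
2. We compute the exact filter and the logits of every near-optimal model on rings and periodic grids. This is the main result (Section 5).
3. We deduce that in this regime the geometry is needed for prediction, is not explained by copying neighbouring tokens, and appears before any fixed fraction of the graph has been seen (Section 6).

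Section 2 reviews earlier work and Section 3 fixes the setting. Section 7 states the limits of the results. The proofs are in the appendices.

## 2 Background

**Geometry in Context.** The theorem of Yang et al. (2025) takes the attention maps as given. Xu and Fang (2026) study long-context limits of softmax layers. Arditi (2026) argues that the observed geometry may be a by-product of induction circuits (Olsson et al., 2022). Kowalyshyn et al. (2026) find evidence that models also infer the structure, and Hosseini et al. (2026) find that they predict transitions never shown in the context.

**Pre-training on Markov Data.** Edelman et al. (2024) and Nichani et al. (2024) show how shallow Transformers learn to count bigrams. Counting needs many occurrences of each word, whereas we study contexts in which almost every next bigram is new. We use the Bayesian view of in-context learning (Xie et al., 2022; Jeon et al., 2024). In statistics, Sanders et al. (2020) cluster the states of a Markov chain with a fixed number of blocks from $n\gg c$ observations. Our graphs need have no blocks, and we allow $n\ll c$. We know of no earlier computation of the frequency response of an optimal in-context predictor.

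**Borrowed Techniques.** Adding a little side information is an idea from inference on sparse graphs (Montanari, 2008; Coja-Oghlan et al., 2018). So is comparing with a tree whose boundary is revealed (Mossel et al., 2015). Abbe et al. (2021) combine the two. Unit flows serve as estimators in Evans et al. (2000), and effective resistance is the error of localization from relative measurements in Barooah and Hespanha (2007). Our Poisson description of the walk is an elementary relative of random interlacements (Sznitman, 2010). For electrical networks we refer to Lyons and Peres (2016, Chapter 2).

## 3 Preliminaries

Logarithms are natural, and limits are taken as $c\to\infty$. For functions on the $c$ nodes, $\langle\phi,\psi\rangle=c^{-1}\sum_x\phi(x)\psi(x)$. We write $g_s$ for the density of $N(0,sI_d)$.

### 3.1 Data Generation

Let $P$ be a symmetric transition matrix on $c$ nodes, that is, the random walk on a weighted regular graph. Let $X_1,X_2,\dots$ be the walk started from a uniform node. An independent, uniformly random bijection $\Pi$ gives each node one word, and the model reads $w_k=\Pi(X_k)$. We write $x_v=\Pi^{-1}(v)$ for the node of word $v$.

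A word is **seen** at time $k$ if it occurs in $w_{1:k}$. The **context graph** $\Gamma_k$ has the seen words as vertices and one edge $\{w_l,w_{l+1}\}$ for each $l<k$.

An eigenvector with eigenvalue $\lambda$ has **frequency** $1-\lambda$. The Dirichlet energy of $\phi$ is $\mathcal D(\phi)=\langle\phi,(I-P)\phi\rangle$. We measure short returns by
$$\kappa=\sum_{t\ge1}\epsilon_t,\qquad \epsilon_t=\max_{x,y}\Big|P^t(x,y)-\frac1c\Big|.$$
Our results concern small $\kappa$. One way to obtain this is to replace each node of a connected, non-bipartite graph by $N$ copies, which divides $\kappa$ by $N$. Another is to subsample the walk, as in Section 5.

### 3.2 Models and Loss

A **model** is any rule that maps $w_{1:k}$ to a distribution $p_k$ over words. The optimal model is $p_k^*(v)=\mathbb P(w_{k+1}=v\mid w_{1:k})$. The **excess loss** on contexts of length $n$ is
$$\Delta=\frac1n\sum_{k=1}^n\mathbb E\log\frac{p_k^*(w_{k+1})}{p_k(w_{k+1})}.$$
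The model need not be trained on this graph alone. If a pre-training mixture gives our source weight $\omega$, then the minimizer of the pre-training loss has $\Delta\le n^{-1}\log(1/\omega)$. Indeed, the mixture gives each sequence at least $\omega$ times its probability under the source.

**Definition 1.** The **output representation** of node $x$ at time $k$ is row $x$ of the matrix
$$Z_k(x,y)=\mathbb E\big[p_k(\Pi(y))\,\mathbb 1_{\{\Pi(y)\text{ seen}\}}\,\big|\,X_k=x\big].$$

This is the mean prediction made at $x$, the output-layer counterpart of the latent representation of Yang et al. We leave out unseen words because $p^*_k$ gives them all the same probability.

### 3.3 Methodology Outline

To compute $p_k^*$, we give it two kinds of help. The first is a coarse record of the walk. It has little entropy, so it barely changes the prediction. The second reveals the node of every seen word outside two large balls of $\Gamma_k$. This makes the posterior an explicit Gaussian.

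The two kinds of help give the same answer. The Gaussian depends on the revealed nodes only through an average over many boundary words. That average can be computed from the coarse record, because the individual errors cancel.

## 4 The Cutoff on General Graphs

The first result needs no assumption on the loss, and it applies to every hidden layer.

**Theorem 1.** *Let $\phi$ be an eigenvector of $P$ with eigenvalue $\lambda$ and $\|\phi\|=1$. Let $h_k$ be any function of $w_{1:k}$ with values in the unit ball of a Euclidean space. For every integer $T\ge1$,*
$$\mathbb E\Big\|\frac1n\sum_{k=1}^n\phi(X_k)h_k\Big\|^2\le|\lambda|^T+2T\Big(\frac nc+\kappa+\frac1n\Big).$$

The left side is the energy of the hidden states along $\phi$. It tends to zero whenever $1-|\lambda|\gg n/c+\kappa+1/n$. The next theorem shows that a low loss makes the output use the whole remaining band.

**Theorem 2.** *Let $\alpha=n/c$. Consider any sequence of graphs and models with $\sqrt c\ll n\ll c$, $\kappa=o(\alpha)$ and $\Delta=o(\alpha)$. For uniformly bounded functions $\phi$ with $\|\phi\|=1$, define the response*
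$$\mathcal R(\phi)=\frac2\alpha\cdot\frac1n\sum_{k=1}^n\langle\phi,Z_k\phi\rangle .$$

1. *If $\mathcal D(\phi)=o(\alpha)$, then $\mathcal R(\phi)\to1$.*
2. *If $\|P^T\phi\|\to0$ for some $T=o(1/\alpha)$, then $\mathcal R(\phi)\to0$.*

*In particular, a bounded eigenvector is passed if $1-\lambda\ll n/c$ and blocked if $1-|\lambda|\gg n/c$.*

The normalization $\alpha/2$ is asymptotically the average probability that the next word has been seen. A mode with $\alpha\ll1-\lambda\ll1$ is almost unchanged by $P$, and yet the model removes it. The filter is therefore much narrower than the transition matrix itself.

## 5 The Exact Filter on Grids

**The Walk.** Take the periodic grid $\mathbb Z_m^d$ with $d$ fixed and $c=m^d$. Run the nearest-neighbour walk in continuous time, with each coordinate jumping at rate one, and read a word every $\tau$ time units. Then $P^s$ is the heat kernel at time $s\tau$, for every real $s>0$. We assume
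$$\tau=o(m^2)\qquad\text{and}\qquad\kappa\to0. \tag{1}$$
The Fourier expansion of the heat kernel gives $\epsilon_t\le C(t\tau)^{-d/2}e^{-t\tau/(Cm^2)}$. So $\kappa\to0$ holds if $\tau\gg m$ on the ring, if $\tau\gg\log m$ on the planar grid, and if $\tau\to\infty$ for $d\ge3$. Conversely, (1) forces $\tau\to\infty$.

**Two Random Trees.** Fix $\alpha>0$ and let $N\sim\mathrm{Poisson}(\alpha)$. Let $\mathcal T$ be the Galton–Watson tree with offspring law $1+2N$. Let $\mathcal T'$ be an independent tree whose root has $2N$ children, each carrying a copy of $\mathcal T$. These trees describe $\Gamma_k$ around the current word and around a candidate word, since every further occurrence of a word brings two neighbours.

**Definition 2.** Give every edge unit resistance. Let $\Omega$ and $\Omega'$ be the effective resistances from the root to infinity in $\mathcal T$ and $\mathcal T'$, with $\Omega'=\infty$ if the root is isolated. The **in-context filter** is
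$$H_\alpha(\lambda)=\mathbb E\big[\lambda^{1+2\Omega+2\Omega'}\,\mathbb 1_{\{\Omega'<\infty\}}\big],\qquad 0\le\lambda\le1 .$$

**Definition 3.** Fix a radius $R$ and a seen word $v$, and use coordinates centred at $x_v$. Put the words at distance $R$ from $v$ in $\Gamma_k$ at their true nodes. Place the closer words in $\mathbb R^d$ so as to minimize the Dirichlet energy, the sum of the squared lengths of the edges meeting them. The resulting position $\hat x_v$ is the **energy-minimizing position** of $v$.

Let $r_v$ be the effective resistance from $v$ to the words at distance $R$. With $u=w_k$, set
$$q^R(v)=g_{\tau(1+r_u+r_v)}(\hat x_v-\hat x_u).$$
If there is no word at distance $R$ from $u$, or none from $v$, set $q^R(v)=0$.

### 5.1 Main Results

**Theorem 3.** *Assume (1), and let $n=\lfloor\beta c\rfloor$ for a fixed $\beta>0$. Every sequence of models with $\Delta\to0$ has the following two properties.*

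1. *Its output representation is the in-context filter applied to the graph:*
$$\frac1n\sum_{k=1}^n\big\|Z_k-H_{k/c}(P)\big\|_{\mathrm{op}}\to0 .$$
2. *Its logits come from energy minimization. Let $k$ be uniform in $[n]$ and let $\tilde v$ be drawn from $p_k$. For every $\eta>0$,*
$$\lim_{R\to\infty}\limsup_{c\to\infty}\ \mathbb P\Big(\tilde v\text{ is seen and }\big|\log p_k(\tilde v)-\log q^R(\tilde v)\big|>\eta\Big)=0 .$$

The filter depends only on the number of tokens per word. It is the same for every dimension, grid size, step length and architecture.

For any model, $Z_k$ is invariant under translations and reflections of the grid, so the Fourier modes are its eigenvectors. Part 1 therefore says that the principal components of the output representations are Laplacian eigenvectors, with weights $H_{k/c}(\lambda)+o(1)$.

**Corollary 4.** *The ratio $H_\alpha(\lambda)/\lambda$ is strictly increasing in $\lambda$. The value $H_\alpha(\lambda)$ increases with $\alpha$ and tends to $\lambda$ as $\alpha\to\infty$. With $p=1-e^{-\alpha}$,*
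$$p\,\lambda^{9/(2p)}\le H_\alpha(\lambda)\le\frac{p^2\lambda}{1-(1-p)\lambda^2}.$$

So at every finite $\alpha$ the model favours low frequencies strictly more than the data do. For small $\alpha$ the cutoff is at $1-\lambda\asymp\alpha$, in agreement with Theorem 2.

## 6 Discussion of the Theoretical Results

### 6.1 Where Does Repeated Averaging Come From?

In Yang et al., powers of the neighbour-averaging operator appear because each layer is assumed to apply it. In Theorem 3 the objective produces these powers, with a random exponent $1+2\Omega+2\Omega'$.

The $1$ is the step being predicted. The resistances are the variances of the model's errors in locating the current word and the candidate word. Each counts twice: once because the estimate is off, and once because the model widens its prediction to allow for that. More context lowers the resistances and admits higher frequencies.

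### 6.2 Why Does the Model Minimize Energy?

For Gaussian steps, the negative log-likelihood of a layout is proportional to its Dirichlet energy, up to a constant. This makes energy minimization natural once the boundary positions are known. The model is never told any positions, however. Part 2 of Theorem 3 says that it must still predict as though it knew the true nodes of all distant words and had solved for the rest.

### 6.3 Is the Geometry a By-Product of Copying?

Not in this regime. For fixed $R$, the number of words within distance $R$ of $w_k$ in $\Gamma_k$ is bounded in probability (Lemma 8). Each of them has probability at most $1/c+\kappa$ under $p_k^*$. These words include all that can be reached by a bounded number of steps to the predecessor or successor of an occurrence. A near-optimal model gives them vanishing total mass. Its mass of $1-e^{-\alpha}$ on seen words goes to words that are near on the grid and far in the context graph.

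### 6.4 Does Emergence Require Percolation?

Park et al. suggested that the geometry appears when the observed edges connect a large part of the graph. Theorem 2 shows that this is not necessary. On the planar grid take $\tau=m$ and $n=c^{3/4}$. Then $\alpha=m^{-1/2}$, $\kappa=O(\log m/m)$, and the lowest frequency has order $1/m$. A model with $\Delta=o(\alpha)$ passes the lowest modes in full, although at most a fraction $c^{-1/4}$ of the nodes has appeared.

## 7 Summary

When short returns are rare, a near-optimal next-token loss forces a low-frequency bias. The cutoff is the number of tokens per word, and on grids the whole filter is given by resistances of random trees.

The results have three limits. First, they describe any model that reaches a low loss, and do not show that gradient descent, or a small network, reaches it. Second, the exact filter concerns the output; for inner layers we have only the upper bound of Theorem 1. Third, they need small $\kappa$, so they do not cover the nearest-neighbour walk on a $4\times4$ grid used in experiments. Theorem 1 needs some condition on short returns, because a nearest-neighbour walk on a ring reveals its position up to symmetry through its repeats.

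## References

- Abbe, Cornacchia, Gu, Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. COLT, 2021.
- Arditi. In-context learning of representations can be explained by induction circuits. ICLR Blogposts, 2026.
- Barooah, Hespanha. Estimation on graphs from relative measurements. IEEE Control Systems Magazine, 2007.
- Coja-Oghlan, Krzakala, Perkins, Zdeborová. Information-theoretic thresholds from the cavity method. Adv. Math., 2018.
- Edelman, Edelman, Goel, Malach, Tsilivis. The evolution of statistical induction heads. NeurIPS, 2024.
- Evans, Kenyon, Peres, Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.
- Hosseini, Li, Bahri, Campbell, Lampinen. Context structure reshapes the representational geometry of language models. arXiv:2601.22364, 2026.
- Jeon, Lee, Lei, Van Roy. An information-theoretic analysis of in-context learning. ICML, 2024.
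- Kowalyshyn, Duggan, Little, Hughes. Belief or circuitry? Causal evidence for in-context graph learning. arXiv:2605.08405, 2026.
- Lyons, Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.
- Mossel, Neeman, Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields, 2015.
- Naor, Peres, Schramm, Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J., 2006.
- Nichani, Damian, Lee. How transformers learn causal structure with gradient descent. ICML, 2024.
- Olsson et al. In-context learning and induction heads. Transformer Circuits, 2022.
- Park, Lee, Lubana, Yang, Okawa, Nishi, Wattenberg, Tanaka. ICLR: In-context learning of representations. ICLR, 2025.
- Sanders, Proutière, Yun. Clustering in block Markov chains. Ann. Statist., 2020.
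- Sznitman. Vacant set of random interlacements and percolation. Ann. Math., 2010.
- Xie, Raghunathan, Liang, Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.
- Xu, Fang. Self-attention as a covariance readout. arXiv:2605.10466, 2026.
- Yang, Tanaka, Hu. Provable low-frequency bias of in-context learning of representations. arXiv:2507.13540, 2025.

## A Proofs for General Graphs

In this appendix $r=n/c+\kappa$, so that $\sum_{t=1}^n\max_{x,y}P^t(x,y)\le r$.

### A.1 Two Lemmas

**Lemma 5.** *For any discrete random variable $S$ with entropy $\mathsf H(S)$,*
$$\sum_{k=1}^n I(w_{k+1};S\mid w_{1:k})\le \mathsf H(S).$$
*For distributions $\mu,\nu$ with $K=\mathrm{KL}(\mu\|\nu)$ and any set $B$,*
$$\nu(B)\le2\mu(B)+2K,\qquad \sum_B|\mu-\nu|\le2\sqrt{\mu(B)K}+K .$$

*Proof.* The first claim is the chain rule. The others follow from $\sum(\sqrt\mu-\sqrt\nu)^2\le K$, by the triangle and Cauchy–Schwarz inequalities. ∎

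We can generate the words from a uniformly random ordering $\mathbf a$ of the vocabulary, independent of the walk, by giving the $i$-th distinct node visited the $i$-th word. For $k>T$, let $w'_{1:k}$ agree with $w$ up to time $k-T$ and continue with the next $T$ unused words of $\mathbf a$. If too few remain, pad with a fixed word. Then $w'$ is a function of $(\mathbf a,X_{1:k-T})$.

**Lemma 6.** *Let $B=\{w'_{1:k}\ne w_{1:k}\}$. For every node $x$, we have $\mathbb P(B\mid X_l=x)\le Tr$ if $l=k$ or $l\le k-T$.*

*Proof.* On $B$ we have $X_j=X_i$ for some $i\in(k-T,k]$ and $j<i$. If $l\ge i$ or $l\le j$, this has conditional probability at most $\max_zP^{i-j}(z,z)$. If $j<l<i$, the probability is $P^{i-j}(x,x)$, by symmetry of $P$. Sum over $j$ and $i$. ∎

### A.2 Proof of Theorem 1

Expand the square into the terms $\mathbb E[\phi(X_k)\phi(X_l)\langle h_k,h_l\rangle]$. Pairs with $|k-l|<T$ contribute at most $2T/n$ in total.

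For $l\le k-T$, replace $h_k$ by $h'_k=h_k(w')$. By Cauchy–Schwarz and Lemma 6, the error is at most
$$2\sqrt{\mathbb E[\phi(X_k)^2\mathbb 1_B]\ \mathbb E[\phi(X_l)^2\mathbb 1_B]}\le2Tr .$$
Conditioning on $(\mathbf a,X_{1:k-T})$ now turns $\phi(X_k)$ into $\lambda^T\phi(X_{k-T})$. The remaining term is therefore at most $|\lambda|^T$. ∎

### A.3 Proof of Theorem 2

Here $r=(1+o(1))\alpha$. Since $\mathbb E\,p_k^*(\text{seen})\le r$ and $\Delta=o(\alpha)$, Lemma 5 shows that replacing $p_k$ by $p_k^*$ changes $\mathcal R$ by $o(1)$. We may thus take $p_k=p_k^*$.

**The mass on seen words.** Let $M_k=P(X_k,\{X_1,\dots,X_k\})$ and $N_k=\sum_{l\le k}P(X_k,X_l)$. Running the walk backwards from $X_k$ gives
$$\mathbb EN_k=\frac kc+O(\kappa),\qquad \mathbb EN_k^2\le\Big(\frac kc\Big)^2+4\kappa r+\Big(\frac1c+\kappa\Big)r .$$
The last term bounds the diagonal of the double sum. Hence $\operatorname{Var}N_k=o(\alpha^2)$. Also
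$$0\le N_k-M_k\le\sum_{l'<l\le k}P(X_k,X_l)\mathbb 1_{\{X_{l'}=X_l\}},$$
and the right side has mean at most $r^2$. Since $p_k^*(\text{seen})=\mathbb E[M_k\mid w_{1:k}]$, we obtain, uniformly in $k$,
$$\mathbb E\,|p_k^*(\text{seen})-k/c|=o(\alpha). \tag{2}$$

**Part 1.** Choose $T$ with $1/\alpha\ll T\ll\min\{n,1/\mathcal D(\phi)\}$, and fix $\delta>0$. Cut time into blocks of length $T$. Call a block *rough* if $\phi(X_l)$ oscillates by more than $\delta$ over the block together with the time just before it.

We use the forward–backward martingale decomposition (see Naor et al., 2006):
$$\phi(X_{s+1})-\phi(X_{s-1})=[\phi(X_{s+1})-P\phi(X_s)]-[\phi(X_{s-1})-P\phi(X_s)].$$
The brackets are forward and backward martingale differences, each of variance $\langle\phi,(I-P^2)\phi\rangle\le2\mathcal D(\phi)$. A single step has mean square $2\mathcal D(\phi)$. Summing over each parity of $s$ and applying Doob's inequality gives $\mathbb P(\text{rough})\le CT\mathcal D(\phi)/\delta^2\to0$.

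Let $S$ record, for each block, whether it is rough and its first value of $\phi$ rounded to the nearest multiple of $\delta$. Then $\mathsf H(S)=O_\delta(n/T)=o(\alpha n)$.

For a seen word $v$, consider the block of its first occurrence and the block of time $k+1$. Put $v$ in $B_k$ if either block is rough, or if their recorded values differ by more than $3\delta$. The set $B_k$ is determined by $(w_{1:k},S)$. Every seen word outside it satisfies $|\phi(x_v)-\phi(X_k)|\le6\delta$.

If $w_{k+1}\in B_k$, then $X_l=X_{k+1}$ for some $l\le k$ such that the block of $l$ or the block of $k+1$ is rough. Pairs of times at distance at most $T$ contribute at most $\kappa+T/c$ per token. For the other pairs, apply the Markov property forwards from the end of the earlier block, or backwards from the time before the later block. This gives
$$\frac1n\sum_k\mathbb P(w_{k+1}\in B_k)\le\kappa+\frac Tc+O\big(r\,\mathbb P(\text{rough})\big)=o(\alpha).$$

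Let $\tilde v$ be drawn from $p_k^*$. The divergence between the laws of $(w_{1:k},S,w_{k+1})$ and $(w_{1:k},S,\tilde v)$ is $I(w_{k+1};S\mid w_{1:k})$. By Lemma 5, the average of $\mathbb P(\tilde v\in B_k)$ is also $o(\alpha)$. Together with (2), this gives
$$\frac1n\sum_k\langle\phi,Z_k\phi\rangle=\frac1n\sum_k\mathbb E[\phi(X_k)^2p_k^*(\text{seen})]+O(\delta\alpha)+o(\alpha)=\frac\alpha2+O(\delta\alpha)+o(\alpha).$$
Let $\delta\to0$.

**Part 2.** Restrict $p_k^*$ to the words seen by time $k-T$, and scale it down if necessary so that its mass is at most $2\alpha$. Call the result $p'_k$. Since $T\ll1/\alpha\ll n$, equation (2) shows that the expected mass removed from seen words is at most $\kappa+T/c+o(\alpha)=o(\alpha)$.

The quantity $F=\sum_vp'_k(v)\phi(x_v)$ is $O(\alpha)$ for every input. Evaluating $p_k'$ on $w'$ makes $F$ a function of $(\mathbf a,X_{1:k-T})$. By Lemma 6,
$$|\mathbb E[\phi(X_k)F]|\le O(\alpha)\big(\|P^T\phi\|+Tr\big)=o(\alpha).\qquad∎$$

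## B The Local Structure of the Context

### B.1 The Poisson Limit

In this subsection $P$ is any symmetric transition matrix with $\kappa\to0$.

**Lemma 7.** *Fix $0<\delta<\beta$ and the size of a set $F$ of nodes. Uniformly in $F$, in nodes $a,b$ and in $s\in[\delta c,\beta c]$, the walk started at $X_0=a$ satisfies*
$$\mathbb P(X_s=b,\ X_t\notin F\text{ for }0<t<s)=\frac{e^{-|F|s/c}+o(1)}c .$$

*Proof.* Let $J$ count the times $0<t<s$ with $X_t\in F$. Then $\mathbb E[\binom Jj\mathbb 1_{\{X_s=b\}}]$ is a sum of products of $j+1$ transition probabilities. The sum is over $j$ nodes of $F$ and gaps $t_0+\dots+t_j=s$.

Write each factor as $1/c$ plus an error of size at most $\epsilon_{t_i}$. The sequence $\epsilon_t$ is non-increasing, so at the largest gap $\epsilon_{t_i}\le(j+1)\kappa/s=o(1/c)$. Sum freely over the other gaps. Each contributes at most $\beta$ if it carries the factor $1/c$, and at most $\kappa$ if it carries an error. Hence
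$$\mathbb E\Big[\binom Jj\mathbb 1_{\{X_s=b\}}\Big]=\frac1c\Big(\frac{(|F|s/c)^j}{j!}+o(1)\Big).$$
The Bonferroni inequalities finish the proof. ∎

We now describe the two trees in terms of *passages* of the walk. Through each vertex run $\mathrm{Poisson}(\alpha)$ new directed two-sided paths, and the same rule is applied to the new vertices on them. Starting from a single vertex gives $\mathcal T'$. Starting from a one-sided path that ends at the root gives $\mathcal T$.

Label the roots by nodes $x$ and $y$, and label each child by a $P$-step from its parent. Fix an integer $T$ and give each passage an independent uniform phase modulo $T$. In the walk, the phase of time $l$ is $l-U\bmod T$, where $U$ is uniform and independent. The *ball of radius $D$* consists of the edges with an endpoint at distance less than $D$ from the centre.

**Lemma 8.** *Let $k/c\to\alpha>0$ and condition on $X_k=x$. For fixed $D$, and uniformly in $y\ne x$, the balls of radius $D$ around the words of $x$ and $y$ are within total variation distance $o(1)$ of the corresponding balls in $\mathcal T$ and $\mathcal T'$. This includes node labels, passages and phases.*

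*Proof.* Consider an outcome for the trees in which all node labels are distinct. Let $F$ be the set of nodes at depth less than $D$, and let there be $j$ two-sided passages. Its probability is
$$\frac1T\Big(\frac\alpha T\Big)^je^{-\alpha|F|}\prod_{\text{edges }\{a,b\}}P(a,b). \tag{3}$$

The walk produces this outcome if it traverses the $j$ segments at times with the right phases, ends with the one-sided segment, and otherwise avoids $F$. Different choices of times give disjoint events. There are $(1-O(\delta))(k/T)^j$ choices for which all gaps are at least $\delta c$. Apply Lemma 7 to each gap, summing over the free endpoint at time $1$. The probability for the walk is then at least $1-O(\delta)-o(1)$ times (3), uniformly in the labels.

Finitely many shapes carry all but an arbitrarily small part of the law of the trees. Their labels are distinct with probability tending to one, because $\max P\to0$. The lower bound therefore implies convergence in total variation. ∎

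### B.2 Resistances and Proof of Corollary 4

Let $a=\mathbb E[1/(1+2N)]$, so that $a\le1-2p/3$. The unit flow on $\mathcal T$ that splits equally at each vertex has expected energy $a^i$ on level $i$. Thomson's principle gives
$$\mathbb E\,\Omega\le\frac a{1-a}\le\frac3{2p}-1,\qquad \mathbb E[\Omega'\mid\text{root not isolated}]\le\frac{1+\mathbb E\,\Omega}2\le\frac3{4p}. \tag{4}$$
Jensen's inequality now gives the lower bound in Corollary 4. For the upper bound, $\Omega$ is at least the depth of the first branching, which equals $t$ with probability $p(1-p)^t$.

Monotonicity in $\lambda$ holds because $\Omega>0$. Monotonicity in $\alpha$ follows by coupling the trees and using Rayleigh's principle. As $\alpha\to\infty$, the same flows show that $\Omega$ and $\Omega'$ tend to zero in probability. ∎

We need two more facts about either tree, when its root is not isolated. Let $\theta^D$ be the unit current from the root to level $D$, and let $r^D=\|\theta^D\|^2$ be the resistance. Write $\theta^D(b)$ for the current arriving at a vertex $b$ of level $D$. For $R<D$,
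$$\|\theta^D-\theta^R\|^2=r^D-r^R,\qquad \sum_b\theta^D(b)^2\le r^D-r^{D-1}. \tag{5}$$
The identity holds because $\theta^R$ is the gradient of a potential with total drop $r^R$, so $\langle\theta^D,\theta^R\rangle=r^R$. The inequality is Thomson's principle applied to $\theta^D$ without its last level. By (4), $r^D$ converges in $L^1$ as $D\to\infty$.

## C Proof of Theorem 3

Measure lengths in units of $\sqrt\tau$. The torus then has side tending to infinity, and the nodes have density $\rho=\tau^{d/2}\to\infty$. In these units,
$$q^R(v)=\rho^{-1}g_{1+r_u+r_v}(\hat x_v-\hat x_u).$$
The local central limit theorem gives $\sup_{x,y}|\rho P(x,y)-g_1(y-x)|\to0$.

We use four parameters: an inner radius $R$, a period $T$, an outer radius $D$ and a length $A$. We call a quantity **negligible** if its average over $k\le n$ tends to zero under the successive upper limits
$$c\to\infty,\qquad A\to\infty,\qquad D\to\infty,\qquad T\to\infty,\qquad R\to\infty .$$
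The quantities in Steps 2–4 are bounded for fixed parameters, and are bounded by a constant depending only on $d$ after $c\to\infty$. By bounded convergence, it suffices there to treat $k/c\to\alpha$ for each $\alpha\in(0,\beta]$.

### Step 1: A coarse record does not change the prediction

Partition the torus into boxes with sides between $1/T$ and $2/T$. Call a time *marked* if its phase is zero, and call a step *long* if its length exceeds $A$. Let $S$ record $U$, the box of $X_l$ at each marked time, and which steps are long. Let $S_k$ be the part of the record up to time $k$.

The displacement between marked times has mean square at most $dT$. So each box has entropy $O(\log T)$ given the previous one. A step is long with probability at most $d/A^2$. Hence
$$\frac{\mathsf H(S)}n\le O\Big(\frac{\log T}T+\frac{\log A}{A^2}\Big)+o(1).$$
Let $p^S_k(v)=\mathbb P(w_{k+1}=v\mid w_{1:k},S_k)$. Its expected divergence from $p_k^*$ is at most $I(w_{k+1};S\mid w_{1:k})$. By Lemma 5 and $\Delta\to0$,
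$$\mathbb E\|p_k^S-p_k\|_1\ \text{ is negligible.} \tag{6}$$

### Step 2: A predictor built from the record

Call a seen word $v$ *good* if both of the following hold:

- its ball of radius $D+T$ is a tree that contains neither a long step nor $w_1$;
- no word at distance less than $R$ from $v$ occurs at a marked time.

Let $v$ be good, and let $b$ be at distance $D$ from $v$. The edge from $b$ to its parent determines a time $l(b)$ at which $b$ occurs. Let $s_b$ be the centre of the box recorded at the last marked time not after $l(b)$. These centres lie at bounded distance from $x_v$, so the average
$$\tilde x_v=\sum_b\theta^D(b)\,s_b$$
is well defined on the torus. With $u=w_k$, put
$$q(v)=\rho^{-1}g_{1+r_u+r_v}(\tilde x_v-\tilde x_u)$$
if $u$ and $v$ are good, their balls are disjoint, and $|\tilde x_v-\tilde x_u|\le A$. Otherwise put $q(v)=0$.

The function $q$ is determined by $(w_{1:k},S_k)$. It vanishes outside the set $\mathcal N$ of seen words with $|x_v-x_u|\le A'$, where $A'=A+2(D+T)A+2\sqrt d$.

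### Step 3: This predictor is close to $q^R$

A sum of $q$ or $q^R$ over $\mathcal N$ has $O(\rho)$ terms, each of size $O(1/\rho)$. Index the terms by $y=x_v-x_u$. By Lemma 8 and the central limit theorem, the expected sum becomes an integral over $|y|\le A'$ in the following **limit model**. The trees $\mathcal T$ and $\mathcal T'$ have roots at $0$ and $y$, and their edges carry independent standard Gaussian increments. The trees and increments do not depend on $y$.

For coefficients $\theta$ on the edges, let $e(\theta)$ be the sum of the increments weighted by $\theta$. Given the tree and phases, it is a centred Gaussian with covariance $\|\theta\|^2I_d$. The energy minimizer is harmonic, so
$$\hat x_v=\sum_b\theta^R(b)x_b=x_v+e(\theta^R).$$
Write $e_u$ and $e_v$ for these errors in the two trees. The limit of $\rho q^R$ is
$$G(y)=g_{1+r_u+r_v}(y+e_v-e_u),$$
with $G=0$ when the root of $\mathcal T'$ is isolated.

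The difference $\tilde x_v-\hat x_v$ has three parts.

1. The first is $e(\theta^D-\theta^R)$.
2. The second comes from moving each $b$ back along its passage by fewer than $T$ steps. Each edge lies on one passage, and a passage meets level $D$ at most twice. So this part is $e(\theta')$ with $\|\theta'\|^2\le2T\sum_b\theta^D(b)^2$.
3. The third is rounding, of size $O(1/T)$.

By (5), the first two parts have mean square at most
$$C\,\mathbb E[r^D-r^R]+CT\,\mathbb E[r^D-r^{D-1}],$$
which is negligible. The same holds for $u$.

For $s\ge1$, shifting $g_s$ by $z$ changes it by at most $|z|$ in $L^1$. Rounding may depend on $y$, but its effect is at most
$$\int\sup_{|z|\le C/T}|g_s(y+z)-g_s(y)|\,dy=O(1/T).$$
Long steps and the restriction $|\tilde x_v-\tilde x_u|\le A$ have vanishing effect as $A\to\infty$. The probability of a marked time within radius $R$ vanishes as $T\to\infty$. Since $\int G\le1$, we conclude that
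$$\mathbb E\sum_{v\in\mathcal N}|q(v)-q^R(v)|\ \text{ is negligible.} \tag{7}$$

Next we compute the mean. Given the trees, $e_v-e_u$ has covariance $(r_u+r_v)I_d$, so $G(y)$ has conditional mean $g_{1+2r_u+2r_v}(y)$. As $R\to\infty$, $\mathbb EG$ therefore converges in $L^1$ to
$$f(y)=\mathbb E\big[g_{1+2\Omega+2\Omega'}(y)\,\mathbb 1_{\{\Omega'<\infty\}}\big].$$
By the local central limit theorem and Scheffé's lemma, $f$ is also the $L^1$ limit of the rescaled rows of $H_\alpha(P)$. Together with (7), this shows that
$$\frac1c\sum_{x,y}\Big|\mathbb E[q(\Pi(y))\mid X_k=x]-H_{k/c}(P)(x,y)\Big|\ \text{ is negligible.} \tag{8}$$
In particular, $\mathbb E\sum_vq(v)$ differs negligibly from $1-e^{-k/c}$.

### Step 4: Revealing the distant words gives the same predictor

Fix a word $v$. Let $I$ be the set of words at distance less than $R$ from $u$ or $v$. Let $\mathcal G_v$ be generated by $w_{1:k}$, $S_k$, and the nodes of all seen words outside $I$. Put
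$$K_v=\mathbb E[P(x_u,x_v)\mid\mathcal G_v].$$
Then $p_k^S(v)=\mathbb E[K_v\mid w_{1:k},S_k]$. Since $q$ is determined by $(w_{1:k},S_k)$, Jensen's inequality gives
$$\mathbb E\sum_v(q(v)-p_k^S(v))_+\le\mathbb E\sum_v(q(v)-K_v)_+ . \tag{9}$$

We compute $K_v$ on the event $q(v)>0$. The prior on $\Pi$ is uniform, and the likelihood of the context is $c^{-1}\prod_lP(x_{w_l},x_{w_{l+1}})$. No word of $I$ occurs at a marked time, and no edge meeting $I$ is long. So the conditional law of $(x_a)_{a\in I}$ is proportional to
$$\prod_{\{a,b\}\text{ meeting }I}P(x_a,x_b)\,\mathbb 1_{\{|x_a-x_b|\le A\}}, \tag{10}$$
over injective placements into the set $V$ of nodes not occupied by revealed words.

The set $V$ differs from the set of unvisited nodes by $|I|$ points. Given $X_k$, Lemma 7 shows that any other node is unvisited with probability $e^{-\alpha}+o(1)$, and any two with probability $e^{-2\alpha}+o(1)$. By Chebyshev's inequality, $\rho^{-1}\sum_{z\in V}\delta_{z-X_k}$ converges in probability, on bounded sets, to $e^{-\alpha}$ times Lebesgue measure.

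The indicators in (10) confine the placements to a bounded region, and non-injective placements form a fraction $O(1/\rho)$ of them. Hence $\rho K_v$ is a ratio of Riemann sums, in which the factor $e^{-\alpha|I|}$ cancels. The limiting denominator is positive, because the true placement almost surely satisfies the constraints strictly. The two balls are disjoint, so in the limit model $\rho K_v$ becomes
$$\iint g_1(z'-z)\,\mu_u(dz)\,\mu_v(dz').$$
Here $\mu_u$ and $\mu_v$ are the laws of the two roots under the density proportional to $\prod g_1(x_a-x_b)\mathbb 1_{\{|x_a-x_b|\le A\}}$, with level $R$ held fixed. Changing $y$ only translates $\mu_v$.

As $A\to\infty$, each of these laws converges in total variation to that of the Gaussian free field at the root. This is a Gaussian whose mean is the harmonic extension and whose variance is the effective resistance. The limits are thus $N(\hat x_u,r_uI_d)$ and $N(\hat x_v,r_vI_d)$, and the double integral converges to $G(y)$ in $L^1(dy)$. By (7), the right side of (9) is negligible.

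### Step 5: Conclusion

By Lemma 7,
$$\mathbb E\,p_k^S(\text{seen})=\mathbb P(w_{k+1}\text{ is seen})=1-e^{-k/c}+o(1).$$
So $p_k^S$ and $q$ have the same expected mass on seen words, up to a negligible error. Using $|a-b|=(a-b)+2(b-a)_+$ together with (9) and (6), we find that
$$\mathbb E\sum_{v\text{ seen}}|p_k(v)-q(v)|\ \text{ is negligible.} \tag{11}$$

By (8) and (11), the quantity $c^{-1}\sum_{x,y}|Z_k(x,y)-H_{k/c}(P)(x,y)|$ is negligible. It does not depend on $R,T,D,A$, so its average over $k$ tends to zero. Both matrices are translation invariant, so this quantity bounds the operator norm of their difference. This proves part 1.

By (7) and (11), $\mathbb E\sum_{v\text{ seen}}|p_k(v)-q^R(v)\mathbb 1_{\mathcal N}(v)|$ is negligible. Every seen word with $|\log p_k(v)-\log q^R(v)|>\eta$ contributes at least $(1-e^{-\eta})p_k(v)$ to this sum. The probability in part 2 is therefore negligible. It does not depend on $T$, $D$ or $A$, which proves part 2. ∎
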